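# The Price of Updating Less Often: Tight Sample Complexity for Monte Carlo Exploring Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo Exploring Starts (MCES) can update its policy after one episode per state-action pair, or wait until a large batch has evaluated the current policy. The batched variant was proposed to make a finite sample analysis possible. Its known bound is cubic in the episode length $K$, but depends on the smallest action gap of any policy. We determine its worst-case cost. With the best schedule of batch sizes, it needs $\tilde\Theta(K^7/\epsilon^2)$ episodes per pair to find an $\epsilon$-optimal policy, and $\tilde\Theta(K^7/\Delta_\star^2)$ to find an optimal one, where $\Delta_\star$ is the gap of the optimal Q-function. The first bound remains $\tilde\Theta(H^7/\epsilon^2)$ when episodes have at most $H$ steps. In that setting we prove that MCES with plain sample averages and no batching needs only $\tilde\Theta(H^4/\epsilon^2)$ episodes per pair, for a bounded number of actions and small $\epsilon$. It uses no parameters and no knowledge of the MDP.

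## 1 Introduction

Monte Carlo control estimates the value of each action by averaging the returns of complete episodes, and then acts greedily. In the tabular setting, with episodes started from every state-action pair, this is Monte Carlo Exploring Starts (Sutton and Barto, 2018).

Its main design choice is how often to change the policy. *Incremental* MCES, whose convergence was proved by Tsitsiklis (2002), draws one episode from each pair, adds the return to a running average, and updates the policy at once. The averages mix returns from many different policies, which makes rates hard to obtain. *Batched* MCES evaluates each policy on a large fresh batch before improving it. It is policy iteration with Monte Carlo evaluation.

Chen, Ross and Youssef (2024) analyzed the batched variant on undiscounted episodic MDPs. Their bound for finding an optimal policy is $\tilde O(K^3/\Delta^2)$ episodes per pair, where $\Delta$ is the smallest action gap of *any* policy. Reading $\Delta$ as an accuracy parameter, they note that this resembles the minimax rate. However, $\Delta$ can be arbitrarily small even when the optimal actions are well separated. This leaves open what the batched algorithm costs in terms of the quality of its output, and whether batching improves on the original algorithm.

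We make two contributions.

1. **The exponent of batched MCES is seven** (Theorem 1). The upper bound follows from the classical analysis of approximate policy iteration, in which adversarial evaluation errors are amplified by $K^2$. We prove that independent, unbiased sampling errors are amplified just as much, up to logarithms. This holds for every schedule of batch sizes, on tabular MDPs with two actions.

2. **With bounded episode lengths, the exponent of incremental MCES is four** (Theorem 2). After $T$ episodes per pair, its current policy has error $\tilde O(H^2\sqrt{A/T})$ plus a term of lower order in $T$. The dependence of the leading term on $H$ and $T$ is tight.

On such problems, the modification that simplifies the analysis costs a factor of $H^3$ in the worst case.

## 2 Related Work

Tsitsiklis (2002) proved almost sure convergence of incremental MCES for discounted problems. Y. Chen (2018) and Liu (2021) treated stochastic shortest paths. Lubars et al. (2021) and Wang et al. (2022) used acyclic structure to handle other update rules. Oliviers and Vinnicombe (2026a, b) and Y. Chen (2026) give convergence theorems and counterexamples for nonuniform updates. These works concern asymptotic behavior. We use an observation of Oliviers and Vinnicombe (2026a): without noise, the successive policies improve monotonically.

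Bertsekas and Tsitsiklis (1996, Section 6.2) proved the quadratic error bound for approximate policy iteration. Their Example 6.4 attains it with chosen errors that move a bad decision up a chain. Our constructions borrow this traveling error. Kakade and Langford (2002) and Scherrer and Lesner (2012) avoid the quadratic factor by changing the algorithm. For policy mirror descent with batched rollouts, Xiao (2022) and Johnson et al. (2023) obtain upper bounds with the eighth power of the horizon in transitions, hence the seventh in episodes. By comparison, the minimax number of transitions is cubic (Azar et al., 2013).

Two lower bounds for other algorithms are close in spirit to ours. Li et al. (2024) show that Q-learning loses one power of the horizon. The preprint *Closing the Horizon Gaps* (2026) shows that sampling can produce quadratic amplification for fitted Q-iteration with function approximation. We know of no earlier result of this kind for tabular Monte Carlo policy iteration.

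Our proof of Theorem 2 views each state as an online learner, as in Even-Dar et al. (2009). Here the learner is follow-the-leader, whose regret can be linear. Adding a designed perturbation repairs this (Kalai and Vempala, 2005; Devroye et al., 2013; Li and Tewari, 2018). MCES adds none, and the noise in its returns may vanish or change with time. We therefore combine anti-concentration with policy improvement.

## 3 Preliminaries

### 3.1 Markov Decision Processes and Value Functions

An episodic MDP has $S$ transient states, $A\ge2$ actions, a terminal state, and rewards $r(s,a)\in[0,1]$. Policies are deterministic and stationary. We assume that all of them are *proper*, meaning that they terminate almost surely. Returns are undiscounted. We write $v_\pi,q_\pi$ for the value functions of $\pi$, and $v_\star,q_\star$ for those of an optimal policy $\pi_\star$. A policy is *$\epsilon$-optimal* if $\|v_\star-v_\pi\|_\infty\le\epsilon$.

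Let $r_\pi$ and $P_\pi$ be the reward vector and transition matrix of $\pi$ on the transient states. For every vector $f$,

$$v_\pi-f=(I-P_\pi)^{-1}(r_\pi+P_\pi f-f).\tag{1}$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A tilde hides logarithmic factors.

### 3.2 Episode Lengths and Contraction

Let $w(s)$ be the largest expected episode length from $s$, and let $K\ge\|w\|_\infty$. The length parameter of Chen, Ross and Youssef (2024) is equivalent to this one up to constants. Since $\mathbf 1+P_\pi w\le w$,

$$P_\pi w\le(1-1/K)\,w,\qquad (I-P_\pi)^{-1}\mathbf 1\le K\mathbf 1 .$$

By Markov's inequality and the Markov property, an episode lasts more than $j\lceil2K\rceil$ steps with probability at most $2^{-j}$. Bernstein's inequality for subexponential variables therefore gives, for the mean $\hat q$ of $N$ independent returns and $0<\eta\le K$,

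$$\mathbb P(|\hat q-q_\pi(s,a)|>\eta)\le2e^{-cN\eta^2/K^2}.\tag{2}$$

An MDP has *horizon $H$* if no episode can last more than $H$ steps. Lengths may still be random. Its transition graph on the transient states is then acyclic, and we may take $K=H$.

### 3.3 Suboptimality Gaps

The gap of a policy $\pi$ is the smallest positive value of $\max_bq_\pi(s,b)-q_\pi(s,a)$ over all $(s,a)$. We write $\Delta_\star$ for the gap of $\pi_\star$, and $\Delta$ for the minimum gap over all policies. Because $v_\pi(s)\le q_\star(s,\pi(s))$, an $\epsilon$-optimal policy with $\epsilon<\Delta_\star$ is optimal.

## 4 Finite Sample Analysis of Batched and Incremental MCES

### 4.1 Main Results

In both algorithms, episodes are drawn independently given the current policy. Each return is used only for the pair that started the episode.

> **Algorithm 1 (batched MCES).** The inputs are a policy $\pi_0$ and a schedule of positive integers $N_0,\dots,N_{L-1}$. For $k=0,\dots,L-1$:
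>
> 1. For every $(s,a)$, let $Q_k(s,a)$ be the mean return of $N_k$ new episodes that start from $(s,a)$ and follow $\pi_k$.
> 2. Let $\pi_{k+1}$ be greedy for $Q_k$, with any rule for ties.
>
> The output is $\pi_L$.

> **Algorithm 2 (incremental MCES).** Start from any policy $\pi_1$. For $t=1,2,\dots$:
>
> 1. For every $(s,a)$, observe the return $X_t(s,a)$ of one episode that starts from $(s,a)$ and follows $\pi_t$.
> 2. Let $\pi_{t+1}$ be greedy for $\frac1t\sum_{k\le t}X_k$, with ties resolved by a fixed order of the actions.

The *budget* of a schedule is $M=\sum_kN_k$, so Algorithm 1 uses $SAM$ episodes in total. Constant schedules give the algorithm of Chen, Ross and Youssef (2024).

**Theorem 1.** *Let $0<\epsilon\le1/8$ and $\delta\in(0,1)$.*

*(a) Take $L=\lceil K\log(2K/\epsilon)\rceil$ and $N_k=\lceil CK^6\epsilon^{-2}\log(2SAL/\delta)\rceil$. On every MDP with $\|w\|_\infty\le K$, and from every $\pi_0$, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$.*

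*(b) Let $K\ge C\log(1/\epsilon)$, and consider any schedule with*
$$M\le\frac{cK^7}{\epsilon^2\log^2(K/\epsilon)}.$$
*There is an MDP with two actions, $O(K+L)$ states, $\|w\|_\infty\le K$ and $\Delta_\star\ge\epsilon$, and there is a $\pi_0$, such that with probability at least $1-1/K$ the output is not $\epsilon$-optimal.*

*(c) Let $H\ge C$, and consider any schedule with*
$$M\le\frac{cH^7}{\epsilon^2\log^2H}.$$
*There is an MDP with two actions, $O(H)$ states and horizon $H$, and there is a $\pi_0$, such that with probability at least $1-1/H$ the output is not $\epsilon$-optimal. If $L\ge H$, this holds for every $\pi_0$, including an optimal one.*

Taking $\epsilon=\Delta_\star/2$ in (a) and $\epsilon=\Delta_\star$ in (b) gives the cost of exact identification.

**Corollary 1.** *Let $\Delta_\star\le1/8$ and $K\ge C\log(1/\Delta_\star)$. Over MDPs with $\|w\|_\infty\le K$ and optimal gap at least $\Delta_\star$, the best schedule for Algorithm 1 needs $\tilde\Theta(K^7/\Delta_\star^2)$ episodes per pair to return an optimal policy with probability $2/3$ from an arbitrary initial policy.*

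**Theorem 2.** *Consider any MDP of horizon $H$. Let $T\ge1$, $\delta\in(0,1)$ and $\iota=\log(8SAT/\delta)$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\|v_\star-v_{\pi_{T+1}}\|_\infty\le C\left(H^2\sqrt{\frac{A\iota^3}{T}}+\frac{S^2AH^3\iota^5}{T}\right).$$
*Conversely, for $H\ge C$ and $T\ge H^2$, there is an MDP with two actions, $O(H)$ states and horizon $H$ on which this error is at least $cH^2/\sqrt T$ with probability at least $1/2$.*

**Corollary 2.** *On MDPs of horizon $H$, Algorithm 2 holds an $\epsilon$-optimal policy with high probability after*
$$\tilde O\left(\frac{AH^4}{\epsilon^2}+\frac{S^2AH^3}{\epsilon}\right)$$
*episodes per pair. The first term dominates when $\epsilon\le H/S^2$.*

The proofs use three lemmas, which are proved in Appendix A. The first two concern the components of the hard instances.

**Tails and costs.** Fix an integer $n\ge2$. The *safe tail* is a path of $n$ states that each pay $1/2$. The *lottery tail* begins with a fair coin toss, which either terminates the episode or leads to a path of $n$ states that each pay $1$. Both tails have mean $n/2$. To *end at cost $x$* is to move to a state that pays $1-x$ and then enters a tail, which is the safe one unless we say otherwise. Unspecified rewards are zero. A state described with one action has two copies of it.

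In the MDPs built for Theorem 1, every episode started outside the tails enters exactly one tail, after collecting a total reward in $[0,1]$. We measure performance by the *cost*
$$\mathsf c_\pi(s)=1+n/2-v_\pi(s),\qquad \mathsf c_\pi(s,a)=1+n/2-q_\pi(s,a).$$
Throughout, $p=1/700$.

**Lemma 1.** *In such an MDP, condition on the history of Algorithm 1 up to $\pi_k$. Let $s$ be a state outside the tails, with actions $a$ and $b$.*

*(i) If both actions have deterministic returns under $\pi_k$ and $\mathsf c_{\pi_k}(s,a)<\mathsf c_{\pi_k}(s,b)$, then $Q_k(s,a)>Q_k(s,b)$.*

*(ii) If at least one of the two actions leads almost surely to the lottery under $\pi_k$, and*
$$\mathsf c_{\pi_k}(s,a)\le\mathsf c_{\pi_k}(s,b)+\frac{n}{8\sqrt{N_k}},$$
*then $Q_k(s,a)>Q_k(s,b)$ with probability at least $p$.*

*These events are conditionally independent across states.*

**Latches.** A *latch* of length $m$ and range $(\ell,\ell+u)$ over a state $y$ consists of states $z_1,\dots,z_m$. At $z_i$, the action *pass* moves to $z_{i-1}$, where $z_0=y$. The action *stop* ends at cost $\ell+u-iu/(m+1)$. We call $z_m$ the *top*. The latch is *set* at time $k$ if $\pi_k(z_1)=\text{stop}$. A latch stores an error for $m$ iterations, however large the batches are.

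**Lemma 2.** *If the latch is set at time $k$, then $\mathsf c_{\pi_{k'}}(z_m)>\ell$ at all times $k'\le L$ with $k\le k'<k+m$.*

The third lemma, used for Theorem 2, bounds how often noise is large enough to decide between nearly tied sums. It assumes no lower bound on any variance.

**Lemma 3.** *Let $X_t(a)$, for $t\le T$ and $A$ actions $a$, be independent random variables in $[0,H]$. Put $\xi_t(a)=X_t(a)-\mathbb EX_t(a)$ and $Y_t(a)=Y_0(a)+\sum_{k\le t}X_k(a)$, with arbitrary constants $Y_0(a)$. For $\lambda\in(0,H]$, let $\Lambda$ count the pairs $(t,a)$ such that*
$$|\xi_t(a)|>\lambda\quad\text{and}\quad\Big|Y_{t-1}(a)-\max_{b\ne a}Y_{t-1}(b)\Big|\le8\lambda .$$
*Let $\iota\ge\max\{1,\log(AT)\}$ and $\mu=C\big(\sqrt{AT\iota H/\lambda}+A\iota H/\lambda\big)$. Then $\mathbb P(\Lambda>3j\mu)\le2^{-j}$ for every integer $j\ge1$.*

**Proof of Theorem 1.**

*Part (a).* This is the argument of Bertsekas and Tsitsiklis (1996). By (2), with probability at least $1-\delta$ all estimates are accurate to $\eta=\epsilon/(8K^2)$. Write $v_k=v_{\pi_k}$. For every policy $\pi$,
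$$r_{\pi_{k+1}}+P_{\pi_{k+1}}v_k\ge r_\pi+P_\pi v_k-2\eta\mathbf 1 .$$
Taking $\pi=\pi_k$ and using (1) gives $v_{k+1}\ge v_k-2\eta K\mathbf 1$. Taking $\pi=\pi_\star$ then gives
$$v_\star-v_{k+1}\le P_{\pi_\star}(v_\star-v_k)+4\eta K\mathbf 1 .$$
Since $v_\star-v_0\le w$, we obtain $\|v_\star-v_L\|_\infty\le Ke^{-L/K}+4\eta K^2\le\epsilon$.

*The ladder used in (b) and (c).* Both instances consist of stages. Each stage offers a gamble that looks acceptable under one policy and becomes worse under the next. A latch records the increased cost and presents it to the following stage.

Fix a starting time $k_0$ and a positive integer $B$. Cut the iterations $k_0,\dots,L-1$ into consecutive groups of four, ignoring at most three at the end. Call the group $k,\dots,k+3$ *usable* if $N_{k+2}\le2M/n$. At most $n/2$ groups are unusable. At iteration $k+2$ of a usable group, Lemma 1(ii) tolerates a cost disadvantage of
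$$\theta_0=\frac{n^{3/2}}{8\sqrt{2M}}.$$

Let $J$ be the number of usable groups divided by $B$, rounded down. For $1\le j\le J$, let $k_j$ be the first time after the $jB$-th usable group, and put $k_{J+1}=L$. Stage $j$ contains a *junction* $y_j$ and a latch over $y_j$. This latch has length $k_{j+1}-k_{j-1}$, range $(\ell_j,\ell_j+u)$ and top $x_j$. The junctions, the levels $\ell_j$, the step $u$ and a bottom state $x_0$ are specified below.

Let $F_j$ be the event that latch $j$ is set at some time in $(k_{j-1},k_j]$. This event is determined at time $k_j$, and by Lemma 2 it implies

$$\mathsf c_{\pi_k}(x_j)>\ell_j\qquad\text{for }k_j\le k\le k_{j+1}.\tag{3}$$

We will arrange that $\mathsf c_{\pi_k}(x_0)\ge\ell_0$ surely for $k_0\le k\le k_1$, and we let $F_0$ be the sure event. For both instances we will prove the following.

> **Claim.** On $F_{j-1}$, each usable group $k,\dots,k+3$ in $[k_{j-1},k_j)$ sets latch $j$ at time $k+4$ with probability at least $p^7$, conditionally on the history up to $\pi_k$.

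The claim gives

$$\mathbb P(F_1\cap\dots\cap F_J)\ge1-Je^{-p^7B}.\tag{4}$$

*Part (c).* Let $n=\lfloor H/13\rfloor$. Let $x_0$ pay $1$ and enter the safe tail, so that its cost is $0$.

If $L<4n$, take a single latch over $x_0$, of length $L+1$ and range $(\epsilon,2\epsilon)$, and let $\pi_0$ set it. By Lemma 2 the top has cost above $\epsilon$ under $\pi_L$, whereas always passing has cost $0$.

Now let $L\ge4n$, with $\pi_0$ arbitrary. Take $k_0=L-4n$ and $B=\lceil2p^{-7}\log H\rceil$. At least $n/2$ groups are usable, so $n/(4B)\le J\le n$ for large $H$. Put
$$u=\epsilon/J,\qquad\ell_j=ju,\qquad\theta=\frac{4u}{pn}.$$
Then $\theta\le16B\epsilon/(pn^2)$. This is at most $\theta_0$ when $M\le2^{-15}p^2n^7/(B\epsilon)^2$, which follows from the assumption on $M$.

Add a *corridor* of $n$ states, shared by all stages. At each corridor state both actions move to the next state. The *good* action pays $\theta$ and the *bad* action pays $0$. The corridor leads to a *switch*, whose two actions enter the safe tail and the lottery tail. The junction $y_j$ has two actions:

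- *pass* moves to $x_{j-1}$;
- *gamble* pays $1-\ell_{j-1}-n\theta$ and enters the corridor.

For large $H$ we have $n\theta\le\epsilon$, so the total reward before the tail lies in $[0,1]$. The latches have total length at most $8n$. Hence there are $O(H)$ states, and every episode has at most $11n+2\le H$ steps.

The switch changes no value. It only controls the variance of the returns seen in the corridor. To prove the claim, consider the following four updates.

1. With probability at least $p$, the policy $\pi_{k+1}$ selects the safe tail at the switch, by Lemma 1(ii).
2. Corridor returns are now deterministic, so $\pi_{k+2}$ is good throughout the corridor. With probability at least $p$, it selects the lottery at the switch.
3. Under $\pi_{k+2}$, gambling at $y_j$ leads to the lottery and costs $\ell_{j-1}$. Passing costs at least that much. So $\pi_{k+3}$ gambles with probability at least $p$. Independently, since $\theta\le\theta_0$, each corridor state has a strictly larger estimate for its bad action with probability at least $p$. For large $n$, at least $pn/2$ of them do so with probability at least $1/2$.
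4. Now $\mathsf c_{\pi_{k+3}}(y_j)\ge\ell_{j-1}+pn\theta/2=\ell_j+u$. Stopping is therefore strictly better at the first state of latch $j$. Depending on the switch, Lemma 1(i) or 1(ii) applies, and $\pi_{k+4}$ sets the latch with probability at least $p$.

All of this occurs with probability at least $p^4/2\ge p^7$, which proves the claim. By (3) and (4), $\mathsf c_{\pi_L}(x_J)>\epsilon$ with probability at least $1-1/H$. Always passing has cost $0$, so $\pi_L$ is not $\epsilon$-optimal.

*Part (b).* The corridor has small optimal gaps, so we need a different gamble. In this one, the harmful change is a change *to an optimal action*. Take
$$n=\lfloor K/20\rfloor,\qquad k_0=0,\qquad B=\lceil p^{-7}\log(K^8/\epsilon^2)\rceil,\qquad\beta=B/n .$$
The assumption on $K$ ensures $\beta\le1/8$. Put $\ell_j=4\epsilon$ for all $j$, $u=4\beta\epsilon\le\epsilon/2$, and $b=3\epsilon-u$.

Let $x_0$ be the top of a latch of length $k_1+1$ and range $(4\epsilon,4\epsilon+u)$, placed over a state that pays $1$ and enters the safe tail. Let $\pi_0$ set this latch. Then (3) holds for $j=0$.

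Stage $j\ge1$ has two further states, $g_j$ and $h_j$. The actions are as follows.

| State | First action | Second action |
|---|---|---|
| $y_j$ | *pass*: move to $x_{j-1}$ with probability $1-\beta$, otherwise end at cost $0$ | *gamble*: move to $g_j$ |
| $g_j$ | *wait*: move to $h_j$ with probability $1/n$, otherwise stay at $g_j$ | *quit*: end at cost $4\epsilon-u$ with the lottery |
| $h_j$ | *rejoin*: move to $x_{j-1}$ with probability $1/2$, otherwise end at cost $2b$ | *quit*: end at cost $4\epsilon+u$ with the lottery |

All ending costs lie in $[0,1]$. The optimal cost is $0$ at latch states and junctions, and $b$ at $g_j$ and $h_j$. The suboptimal actions are stop, gamble, quit at $g_j$, and quit at $h_j$. Their gaps are, respectively, more than $4\epsilon$, $b$, $\epsilon$ and $\epsilon+2u$. Hence $\Delta_\star\ge\epsilon$. There are $O(K+L)$ states.

We next bound the expected episode length under any policy. Each latch has length at most $8B$, plus a surplus caused by unusable groups. The surpluses total at most $4n$. Each visit to a junction is the last such visit with probability at least $\beta$. So the expected time in latches and junctions is at most
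$$8B(1+1/\beta)+1/\beta+4n\le14n .$$
Each passage through a pair $g_j,h_j$ takes at most $n+1$ expected steps, and is the last such passage with probability at least $1/2$. The ending and the tail take at most $n+2$ steps. Thus $\|w\|_\infty\le17n+4\le K$.

We now prove the claim. We have $2u/n=8B\epsilon/n^2\le\theta_0$ when $M\le2^{-13}n^7/(B\epsilon)^2$, which follows from the assumption on $M$. Throughout the group, $x_{j-1}$ costs more than $4\epsilon$. Rejoining therefore costs at least $b+2\epsilon\ge4\epsilon+u$, and each update selects quit at $h_j$ with probability at least $p$. Lemma 1(ii) gives the following.

1. With probability at least $p$, the policy $\pi_{k+1}$ quits at $h_j$.
2. Under $\pi_{k+1}$, waiting at $g_j$ costs at least $4\epsilon-u$. With probability at least $p^2$, the policy $\pi_{k+2}$ quits at both $g_j$ and $h_j$.
3. Under $\pi_{k+2}$, waiting costs only $2u/n$ more than quitting. Gambling costs $4\epsilon-u=(1-\beta)4\epsilon$, which is no more than passing. With probability at least $p^3$, the policy $\pi_{k+3}$ gambles at $y_j$, waits at $g_j$ and quits at $h_j$.
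4. Now $y_j$ leads to the lottery at cost $4\epsilon+u$. With probability at least $p$, the policy $\pi_{k+4}$ sets latch $j$.

This proves the claim. Since $J\le M\le K^7/\epsilon^2$, (3) and (4) give $\mathsf c_{\pi_L}(x_J)>4\epsilon$ with probability at least $1-1/K$. The optimal cost of $x_J$ is $0$. ∎

**Proof of Theorem 2.** Write $v_t=v_{\pi_t}$, $q_t=q_{\pi_t}$, $\xi_t=X_t-q_t$ and $Y_t=\sum_{k\le t}X_k$. Define
$$D_t(s)=Y_t(s,\pi_{t+1}(s))-Y_t(s,\pi_t(s))\ge0,\qquad d_t(s)=q_t(s,\pi_{t+1}(s))-v_t(s).$$
Since $\pi_t$ is greedy for $Y_{t-1}$, telescoping gives

$$\max_aY_t(s,a)=\sum_{k\le t}X_k(s,\pi_k(s))+\sum_{k\le t}D_k(s).\tag{5}$$

Put $W=H\sqrt{T\iota}$ and $R=W+\max_s\sum_{t\le T}D_t(s)$. We bound the error in terms of $R$, and then derive an inequality that $R$ must satisfy.

*Step 1: the error in terms of $R$.* By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta/2$, for all $s$, $a$ and $t\le T$,
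$$\Big|\sum_{k\le t}\xi_k(s,a)\Big|\le W,\qquad\Big|\sum_{k\le t}\xi_k(s,\pi_k(s))\Big|\le W .$$
Let $\bar v_t$ and $\bar q_t$ be the averages of $v_k$ and $q_k$ over $k\le t$. By (5),
$$\bar q_t(s,a)-\bar v_t(s)\le\frac{2R}t\ \text{ for all }a,\qquad\bar q_t(s,\pi_{t+1}(s))-\bar v_t(s)\ge-\frac{2R}t .$$
By linearity, $\bar q_t(s,\pi(s))=(r_\pi+P_\pi\bar v_t)(s)$ for every $\pi$. Apply (1) with $f=\bar v_t$, once to $\pi_\star$ and once to $\pi_{t+1}$. This gives

$$\|v_\star-v_{t+1}\|_\infty\le\frac{4HR}t\qquad(t\le T).\tag{6}$$

Write $x^+$ and $x^-$ for the positive and negative parts of $x$. Since $q_\star(s,\pi_{t+1}(s))\ge v_{t+1}(s)$,

$$d_t(s)^-\le\|v_\star-v_t\|_\infty+\|v_\star-v_{t+1}\|_\infty\le\frac{12HR}t.\tag{7}$$

For $t=1$ we used $\|v_\star-v_1\|_\infty\le H$ and $R\ge1$.

*Step 2: two kinds of policy change.* Suppose $a=\pi_t(s)$ differs from $a'=\pi_{t+1}(s)$. Put
$$z=\max\{|\xi_t(s,a)|,|\xi_t(s,a')|\},\qquad\Gamma=Y_{t-1}(s,a)-Y_{t-1}(s,a')\ge0 .$$
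Then
$$0\le D_t(s)+\Gamma=X_t(s,a')-X_t(s,a)\le d_t(s)+2z .$$
Call the change *noisy* if $d_t(s)\le2z$. Set $Z_t(s)=z$ for a noisy change, and $Z_t(s)=0$ in all other cases. The last display shows that always

$$D_t(s)\le2d_t(s)^++4Z_t(s),\qquad d_t(s)^-\le2Z_t(s).\tag{8}$$

For a noisy change, $\Gamma\le4z$. At time $t-1$, each of $a$ and $a'$ is then within $4z$ of its best competitor. So if $\lambda<Z_t(s)\le2\lambda$, the action that attains $z$ is counted in Lemma 3.

*Step 3: counting noisy changes.* Give every episode its own independent random seed. Fix $s$, and condition on the seeds of all episodes started at proper descendants of $s$ in the transition graph. Because the graph is acyclic, these seeds determine the entire sequence of policies on those descendants. Under this conditioning the variables $X_t(s,a)$ are independent, with means $q_t(s,a)$. Hence Lemma 3 applies to them.

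Take a union bound over $s$, over $t\le T$, and over $\lambda=H2^{-i}$ with $1\le i\le\lceil\log_2T\rceil$. With probability at least $1-\delta/2$, in all these cases
$$\#\{k\le t:\lambda<Z_k(s)\le2\lambda\}\le C\iota\Big(\sqrt{At\iota H/\lambda}+A\iota H/\lambda\Big).$$
Multiply by $\min\{2\lambda,b\}$ and sum over $\lambda$, using $\sum_\lambda\min\{2\lambda,b\}/\sqrt\lambda\le C\sqrt b$. Terms with $Z_k(s)\le H/T$ contribute at most $H$ in total. We obtain, simultaneously for all $s$, $t\le T$ and $b>0$,

$$\sum_{k\le t}\min\{Z_k(s),b\}\le C\Big(\sqrt{AtHb\,\iota^3}+AH\iota^3\Big).\tag{9}$$

*Step 4: little value is lost, so little can be regained.* For $2^j\le t<2^{j+1}$, (7) and (8) give $d_t(s)^-\le2\min\{Z_t(s),6HR/2^j\}$. Apply (9) to each of these $O(\iota)$ blocks. For every $s$,

$$\sum_{t\le T}d_t(s)^-\le C\Big(H\sqrt{AR\,\iota^5}+AH\iota^4\Big).\tag{10}$$

By (1), $v_{t+1}-v_t=(I-P_{\pi_{t+1}})^{-1}d_t$. In an acyclic MDP this matrix has entries in $[0,1]$ and unit diagonal. Therefore
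$$v_{t+1}(s)-v_t(s)\ge d_t(s)^+-\sum_{s'}d_t(s')^- .$$
Summing over $t$,

$$\sum_{t\le T}d_t(s)^+\le H+\sum_{s'}\sum_{t\le T}d_t(s')^- .\tag{11}$$

Now sum the first inequality of (8) over $t$. Using (10), (11), and (9) with $b=H$,
$$R\le C\Big(H\sqrt{AT\iota^3}+SH\sqrt{AR\,\iota^5}+SAH\iota^4\Big).$$
The middle term on the right, including its constant, is at most $R/2+CS^2AH^2\iota^5$. Hence
$$R\le C\Big(H\sqrt{AT\iota^3}+S^2AH^2\iota^5\Big),$$
and (6) with $t=T$ proves the upper bound.

*The converse.* Take a corridor of $n=\lfloor(H-1)/2\rfloor$ states, with $\theta=n/(8\sqrt T)\le1$, that leads directly to the lottery. At each corridor state, the later corridor rewards are the same for both actions in every round, so they cancel. The difference between the two sample averages is thus $\theta$ plus the difference of two independent averages of $T$ lotteries. By the calculation in the proof of Lemma 1, the bad action has the strictly larger average with probability at least $p$, independently across states. For large $n$, the error at the first state is at least $pn\theta/2\ge cH^2/\sqrt T$ with probability at least $1/2$. ∎

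### 4.2 Comparison with Existing Results and the Finite-horizon Setting

Theorem 1 is consistent with the bound $\tilde O(K^3/\Delta^2)$ of Chen, Ross and Youssef (2024). In the ladder of part (b), a policy that quits at $g_j$ and $h_j$ has gap at most $2u/n=\tilde O(\Delta_\star/K^2)$. What the theorem rules out is replacing $\Delta$ by $\epsilon$ or by $\Delta_\star$. Either replacement costs four more powers of $K$.

For exact identification, unbounded episode lengths matter. Suppose the MDP has horizon $H$ and all estimates of Algorithm 1 have error below $\Delta_\star/2$. By induction, $\pi_k$ is optimal at every state from which at most $k$ steps remain. So $\tilde O(H^3/\Delta_\star^2)$ episodes per pair suffice. The only cycles in part (b) are self-loops, and they already raise the exponent to seven.

For $\epsilon$-optimality, bounded lengths do not help Algorithm 1. Consider MDPs with two actions, horizon $H$ and $O(H)$ states, and let $\epsilon\le1/H$. On this class the best schedule for Algorithm 1 needs $\tilde\Theta(H^7/\epsilon^2)$ episodes per pair, while Algorithm 2 needs $\tilde\Theta(H^4/\epsilon^2)$.

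The proofs show where the difference comes from. A fresh batch redraws every close decision at once, so noise of size $\sigma$ can lower a value by about $H\sigma$ in one update. Such drops can accumulate over nearly $H$ updates. Under running averages, noise seldom changes a decision, and (10) shows that the total damage is of lower order.

## 5 Conclusion

We determined, up to logarithms, the sample complexity of policy iteration with Monte Carlo evaluation on episodic MDPs. Ordinary sampling noise attains the classical worst-case error bound, and no schedule of batch sizes prevents this. We also found the sharp dependence on the horizon for incremental MCES with sample averages when episode lengths are bounded. It is smaller by a factor of $H^3$.

The results have limits. The lower bounds concern schedules fixed in advance, and their constants are far from optimized. Theorem 2 has a factor $\sqrt A$ in its leading term and a lower-order term polynomial in $S$. We have not shown that either is necessary. Both algorithms update only the starting pair of each episode.

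The main open question is whether incremental MCES still needs only $\tilde O(K^4/\epsilon^2)$ episodes per pair when states can be revisited. In that case the noise at a state influences its own future returns, and Step 3 of our proof no longer applies.

## A Proofs of Lemmas

### A.1 Proof of Lemma 1

Part (i) is immediate. Independence holds because different states use different episodes.

For (ii), put $\sigma=n/\sqrt{N_k}$. Separate out the lottery payments of an action that leads almost surely to the lottery. This gives
$$Q_k(s,a)-Q_k(s,b)=\mathsf c_{\pi_k}(s,b)-\mathsf c_{\pi_k}(s,a)+\zeta+\xi .$$
Here $\zeta$ is the mean of $N_k$ independent fair signs, multiplied by $n/2$. The variable $\xi$ is centered and independent of $\zeta$, and
$$\operatorname{Var}\xi\le\frac{1+(n+1)^2}{4N_k}\le\sigma^2 .$$

We have $\mathbb E\zeta^2=\sigma^2/4$ and $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(\zeta>\sigma/4)\ge3/32$. Cantelli's inequality gives $\mathbb P(\xi>-\sigma/8)\ge1/65$. Hence $\zeta+\xi>\sigma/8$ with probability at least $3/2080\ge p$. ∎

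### A.2 Proof of Lemma 2

Suppose the current policy stops at $z_i$, with $i<m$. Then both actions at $z_{i+1}$ have deterministic returns, and stopping has the smaller cost. So the next policy stops at $z_{i+1}$. By induction, $\pi_{k+i-1}$ stops at $z_i$ for each $i\le m$. At each of the stated times, an episode from $z_m$ therefore stops inside the latch, at a cost above $\ell$. ∎

### A.3 Proof of Lemma 3

We first show that $\mathbb E\Lambda\le\mu$. We use the decomposition into fair coins that underlies the Kolmogorov–Rogozin inequality (Rogozin, 1961). Put
$$\kappa=\frac{\lambda}{3H},\qquad p_t(a)=\mathbb P(|\xi_t(a)|>\lambda),\qquad\nu_t(a)=\kappa\sum_{k<t}p_k(a).$$
Let $E_t(a)$ be the near-tie event in the definition of $\Lambda$. Let $\omega_t(a)$ be the probability that $a$ is the unique maximizer of $Y_{t-1}$. By independence,
$$\mathbb E\Lambda=\sum_{t,a}p_t(a)\,\mathbb P(E_t(a)).$$

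*Extracting coins.* We claim that $\xi_t(a)$ falls outside any given interval of length at most $\lambda/2$ with probability at least $\kappa p_t(a)$. This is clear if the interval lies in $[-\lambda,\lambda]$. Otherwise, up to a change of sign, it lies in $(\lambda/2,\infty)$. The outside mass $x$ then satisfies
$$0=\mathbb E\xi_t(a)\ge(1-x)\lambda/2-xH,$$
so $x\ge\kappa$.

Let $\varphi$ be the quantile function of $X_t(a)$. We can generate $X_t(a)$ by drawing $V$ uniformly from $(0,1/2)$ and letting a fair coin choose between $\varphi(V)$ and $\varphi(1-V)$. Call the coin *wide* if these two values differ by more than $\lambda/2$. The closed interval between them has mass at least $1-2V$. By the previous paragraph, the coin is wide whenever $2V<\kappa p_t(a)$. This has probability $\kappa p_t(a)$.

*Near ties.* Fix $(t,a)$ with $\nu_t(a)\ge C_0\iota$, where $C_0$ is a large absolute constant. Let $m$ be the number of wide coins of action $a$ before time $t$. By Chernoff's bound, $m\ge\nu_t(a)/2$ except with probability $e^{-\iota}$.

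Generate the outcomes of these $m$ coins as follows. Order them uniformly at random, draw $G\sim\mathrm{Bin}(m,1/2)$, and give the first $G$ coins their upper values. Condition on everything except $G$, and suppose $m\ge\nu_t(a)/2$. Then $Y_{t-1}(a)$ is a function of $G$ that increases by more than $\lambda/2$ at each step. So $E_t(a)$ holds for at most $32$ values of $G$. If $g$ is one of them, then $a$ is the unique maximizer whenever $G\ge g+32$.

Hoeffding's inequality gives $\mathbb P(|G-m/2|>\sqrt{m\iota})\le2e^{-\iota}$. For $0\le i\le m/2+2\sqrt{m\iota}$,
$$\frac{\mathbb P(G=i+1)}{\mathbb P(G=i)}=\frac{m-i}{i+1}\ge1-C\sqrt{\iota/m}.$$
So if $|g-m/2|\le\sqrt{m\iota}$, each of the next $\lfloor\sqrt{m/\iota}\rfloor\ge64$ values after $g$ has probability at least $c\,\mathbb P(G=g)$. Hence
$$\mathbb P(G=g)\le C\sqrt{\iota/m}\;\mathbb P(G\ge g+32).$$
Summing over the at most $32$ values of $g$ and removing the conditioning,

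$$\mathbb P(E_t(a))\le C\sqrt{\iota/\nu_t(a)}\;\omega_t(a)+3e^{-\iota}.\tag{12}$$

*Summation.* For each $a$, the times with $\nu_t(a)<C_0\iota$ contribute at most $1+C_0\iota/\kappa$ to $\mathbb E\Lambda$. At all other times,
$$\nu_t(a)\ge\frac\kappa2\sum_{k\le t}p_k(a)\,\omega_k(a).$$
For nonnegative $x_t$ we have $\sum_tx_t\big/\sqrt{\sum_{k\le t}x_k}\le2\sqrt{\sum_tx_t}$. Together with (12), this gives
$$\mathbb E\Lambda\le\frac{CA\iota}\kappa+C\sqrt{\frac\iota\kappa}\,\sum_a\sqrt{\sum_t\omega_t(a)}+3ATe^{-\iota}.$$
Since $\sum_a\omega_t(a)\le1$, the Cauchy–Schwarz inequality bounds the sum over $a$ by $\sqrt{AT}$. Therefore $\mathbb E\Lambda\le\mu$.

*The tail.* The bound on the mean holds for all initial values $Y_0$. So after any stopping time, the conditional expectation of the remaining count is at most $\mu$. The count grows by at most $A\le\mu$ per step. When it first exceeds $3j\mu$, it must therefore grow by more than $2\mu$ to exceed $3(j+1)\mu$. By Markov's inequality this has conditional probability at most $1/2$. Induction on $j$ completes the proof. ∎
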